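\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CD}{{}^{C}\!D^{\alpha}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\begin{frontmatter}

\title{A critical order for normality of the Pontryagin maximum principle in control-affine fractional optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal control problems with $d$ endpoint equality constraints and Caputo dynamics of order $\alpha\in(0,1)$, smooth and Lipschitz in the state and affine in an unconstrained control $u$. The performance index is a fractional integral whose integrand is convex in $u$ and grows at most like $|u|^q$. When $(2q-1)\alpha<1$, we prove that essentially bounded minimizers satisfy the maximum principle in normal form, with no assumption on the linearized system, in two situations. If the orbit of the initial point under the control vector fields is not contained in a hyperplane, normality holds for all targets outside a set of Hausdorff dimension at most $d-1/2$. If these fields satisfy the Lie algebra rank condition and a zero mean curvature condition near the initial point, it holds for every target. The second statement fails whenever $(2q-1)\alpha\ge1$, so its critical order for quadratic costs is $1/3$. For a class of minimum energy problems with $\alpha<1/3$, we also show that minimizers exist for every attainable target and are smooth inside the time interval for almost every target.
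\end{abstract}

\end{frontmatter}

\section{Introduction}

In a fractional optimal control problem (FOCP), the state obeys a differential equation of non-integer order, and its evolution depends on its whole past. Ali, Lobo Pereira and Gama \cite{APG} proposed a formulation with Caputo dynamics in which the performance index is a Riemann--Liouville integral of the same order. They considered a free endpoint. In closing, they asked for an extension to constrained problems, and for assumptions under which the resulting conditions do not degenerate. We address this question for endpoint constraints.

A maximum principle with terminal constraints was proved by Bergounioux and Bourdin \cite{BB}. See also \cite{LY} for singular Volterra equations and \cite{BF,GM} for second order conditions. Under terminal constraints the multiplier of the cost may vanish, and then the principle says nothing about the cost. A minimizer is called \emph{normal} if this multiplier can be taken equal to one. The usual guarantee of normality is controllability of the system linearized along the minimizer, which cannot be checked before the minimizer is known.

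For ordinary differential equations, the Lie algebra rank condition is no substitute. Montgomery \cite{Mon} found sub-Riemannian minimizers that are not normal, and such minimizers need not be smooth \cite{CJM}. Whether their endpoints form a null set is part of the minimizing Sard conjecture \cite{Agr,Rif}. They satisfy the Goh condition on brackets of length two \cite{AS}. Conditions on longer brackets have been obtained under additional degeneracy assumptions \cite{BMS}, and for impulsive problems in which impulses cost nothing \cite{AMR}.

In this paper we show that fractional problems behave differently below a critical order. We consider control-affine systems with unconstrained controls, a running cost that is convex in the control with growth at most $|u|^q$, and essentially bounded minimizers. Under the regularity assumptions of Section~3 and the inequality
\begin{equation}
(2q-1)\alpha<1,\tag{1}
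\end{equation}
we obtain the following results.
\begin{itemize}
\item A minimizer that is not normal satisfies a new necessary condition (Theorem~3.1).
\item If the control fields satisfy a zero mean curvature condition, this yields Goh conditions of all orders. If they also satisfy the rank condition, every minimizer is normal (Theorem~3.2). For this conclusion, inequality (1) is sharp (Theorem~4.1).
\item If the orbit of the initial point under the control fields is not contained in a hyperplane, the targets of non-normal minimizers form a set of codimension at least $1/2$. For driftless systems with a fixed endpoint, no condition on the orbit is needed (Theorem~3.3).
\end{itemize}
Theorem~4.2 treats a class of minimum energy problems to which, for $\alpha=1$, the examples of \cite{Mon,CJM} locally belong. There we also prove existence, and boundedness of the minimizers is a conclusion rather than an assumption.

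Our starting point is the estimate in \cite{APG} that a needle variation of width $\eps$ moves the state by $O(\eps^\alpha)$. In \cite{APG} this displacement is carried to the final time by a transition matrix. In fact it fades, and only a trace of order $\eps$ remains. For this reason we use the transversality condition of \cite{BB} and rely on no result of \cite{APG}. The gap between the two orders is what we exploit. A needle of height $\eps^{-\alpha}$ takes the state on an excursion of size one, during which it feels the full nonlinearity of the system. It leaves a trace of size $s=\eps^{1-\alpha}$ and costs $O(s^\gamma)$, where
\begin{equation}
\gamma=\frac{1-q\alpha}{1-\alpha}.\tag{2}
\end{equation}
At a non-normal minimizer one can gain $\delta$ in the cost while missing the target by $O(\delta^2)$. Repairing such an error by needles costs $O(\delta^{2\gamma})$, and (1) says exactly that $2\gamma>1$. Comparing a gain with the cost of restoring the endpoint is a familiar device in sub-Riemannian geometry \cite{LM}. The counting argument in Theorem~3.3 is in the spirit of the Denjoy--Young--Saks theorem, which was applied to the Sard problem in \cite{Rif}.

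Section~2 collects the facts from fractional calculus that we need. Section~3 states the problem and proves the main results. Section~4 contains the counterexample and the minimum energy problems, and Section~5 lists some open questions.

\section{Some preliminaries on fractional equations}

Throughout, $0<\alpha<1$ and $T>0$ are fixed, and $C$ denotes constants that may change from line to line. We put $k(t)=t^{\alpha-1}/\Gamma(\alpha)$ for $t>0$, $k(t)=0$ for $t\le0$, and $\varpi(t)=k(T-t)$.

\head{Definition 2.1.} The left and right fractional integrals of an integrable function $\omega$ are
\[
I^\alpha\omega(t)=\int_0^tk(t-\theta)\omega(\theta)\,d\theta,\qquad
I_-^\alpha\omega(t)=\int_t^Tk(\theta-t)\omega(\theta)\,d\theta .
\]
The Caputo equation $\CD x=\omega$, $x(0)=x_0$, means $x=x_0+I^\alpha\omega$.

\head{Theorem 2.1} (Gronwall inequality, \cite[Lemma 7.1.1]{Hen}). Let $a,\rho\in L^1(0,T)$ be nonnegative and satisfy $\rho\le a+\Lambda I^\alpha\rho$. Then $\rho\le a+CI^\alpha a$, where $C$ depends only on $\alpha$, $\Lambda$ and $T$. The same holds for $I_-^\alpha$.

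\head{Theorem 2.2} (Duhamel formula, see \cite{Bou,Gom}). Let $A$ be a bounded measurable matrix function on $[0,T]$. There is a matrix function $\Phi(t,\tau)$, continuous for $0\le\tau<t\le T$, such that $|\Phi(t,\tau)|\le Ck(t-\tau)$ and
\begin{equation}
\Phi(t,\tau)=k(t-\tau)\,\mathrm{Id}+\int_\tau^t\Phi(t,\theta)A(\theta)k(\theta-\tau)\,d\theta .\tag{3}
\end{equation}
For bounded $\omega$, the solution of $\xi=I^\alpha[A\xi+\omega]$ is $\xi(t)=\int_0^t\Phi(t,\tau)\omega(\tau)\,d\tau$.

\head{Theorem 2.3} (see \cite[\S3]{SKM}).
\begin{itemize}
\item[(a)] The operator $I^\alpha$ is bounded from $L^q(0,T)$ to $L^r(0,T)$ if $1<q\le r<\infty$ and $1/q-1/r\le\alpha$. It is bounded from $L^r(0,T)$ to $C[0,T]$ if $r>1/\alpha$.
\item[(b)] Let $\omega\in L^1(0,T)$ be locally of H\"older class $C^\beta$ in $(0,T)$, or locally bounded if $\beta=0$. Then $I^\alpha\omega$ and $I^\alpha_-\omega$ are locally of class $C^{\beta'}$ for every $\beta'<\beta+\alpha$.
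\end{itemize}
The local statement (b) follows from the global one by a cutoff, since $k$ is smooth away from the origin.

The next lemma is a form of the known unique continuation property of fractional integrals; compare \cite{Buc}.

\head{Lemma 2.1.} If $p(t)=\Phi(T,t)^{\top}p_T$ vanishes on an interval $(t_1,t_2)\subset(0,T)$, then $p_T=0$.

\head{Proof.} Let $\sigma$ be the vector measure on $[t_2,T]$ with density $A^\top p$ and an additional atom $p_T$ at $T$. By (3), $\int k(\theta-t)\,d\sigma(\theta)=0$ for $t\in(t_1,t_2)$. Differentiating at one such $t$ gives $\int(\theta-t)^{\alpha-1-j}d\sigma(\theta)=0$ for all $j\ge0$. Polynomials in $1/(\theta-t)$ are dense in $C[t_2,T]$, so $\sigma=0$. In particular its atom vanishes.\eop

\section{The constrained FOCP and its Maximum Principle}

For a target $y\in\R^d$, consider the problem
\begin{align*}
(P_y)\quad\text{Minimize}\quad&J(u)=\varphi(x(T))+\int_0^T\varpi(t)L(t,x(t),u(t))\,dt\\
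\text{subject to}\quad&\CD x=f(t,x)+G(x)u,\qquad x(0)=x_0\in\R^n,\\
&E(u):=\psi(x(T))=y,\qquad u\in L^\infty([0,T];\R^m).
\end{align*}
The integral in $J$ is the fractional performance index of \cite{APG}. The columns $g_1,\dots,g_m$ of $G$ are the control vector fields. Our standing assumptions are as follows.
\begin{itemize}
\item[(H1)] The maps $f$, $D_xf$ and $D_x^2f$ are continuous, $G$ is of class $C^2$, and $D_xf$ and $DG$ are bounded.
\item[(H2)] The maps $L$, $\nabla_xL$ and $\nabla_uL$ are continuous, and $L$ is convex in $u$. There is $q\ge1$ such that, for $x$ in any given bounded set, $L(t,x,u)\le C(1+|u|^q)$.
\item[(H3)] The function $\varphi$ is of class $C^1$, and $\psi:\R^n\to\R^d$ is of class $C^2$ with everywhere surjective differential.
\end{itemize}
By (H1), each control has a unique trajectory on $[0,T]$. A control $u^*$ with $E(u^*)=y$ is a \emph{local minimizer} if it minimizes $J$ among the controls with $E(u)=y$ in some $L^q$ ball centered at $u^*$. Its trajectory is denoted by $x^*$.

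The Pontryagin function is
\[
H(t,x,p,u)=p\cdot\big(f(t,x)+G(x)u\big)-\lambda_0\varpi(t)L(t,x,u).
\]
A \emph{multiplier} for $u^*$ consists of $\lambda_0\in\{0,1\}$ and $\lambda\in\R^d$, not both zero, and an integrable function $p$ satisfying
\begin{itemize}
\item the adjoint equation and transversality condition, in the integral form
\begin{equation}
\begin{gathered}
p=\varpi\,p_T+I^\alpha_-\big[\nabla_xH(\cdot,x^*,p,u^*)\big],\\
p_T=D\psi(x^*(T))^\top\lambda-\lambda_0\nabla\varphi(x^*(T));
\end{gathered}\tag{4}
\end{equation}
\item the maximum condition: for almost every $t$, the value $u^*(t)$ maximizes $H(t,x^*(t),p(t),\cdot)$ on $\R^m$.
\end{itemize}
The control $u^*$ is \emph{normal} if it has a multiplier with $\lambda_0=1$.

\head{Definition 3.1.} A \emph{profile} is a bounded measurable function $w:\R\to\R^m$ with compact support in $[0,\infty)$. The \emph{excursion} from $a\in\R^n$ with profile $w$ is the solution on $[0,\infty)$ of $z=a+I^\alpha[G(z)w]$. Its \emph{impulse} is the ordinary integral
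\[
\mu(a,w)=\int_0^\infty G(z(t))w(t)\,dt .
\]
We denote by $\cC(a)$ the closure of the set of all impulses $\mu(a,w)$.

\head{Definition 3.2.} We call $G$ \emph{balanced} at $a$ if, on a neighborhood of $a$, it is of class $C^\infty$ and satisfies the zero mean curvature condition
\begin{equation}
\sum_{i=1}^mDg_i(x)g_i(x)\in\operatorname{span}\{g_1(x),\dots,g_m(x)\}.\tag{5}
\end{equation}
The \emph{rank condition} holds at $a$ if the $g_i$ and their iterated Lie brackets span $\R^n$ at $a$. The \emph{orbit} of $a$ is the set of points reached from $a$ by composing finitely many ordinary flows of the fields $\pm g_i$.

\medskip

Condition (5) holds whenever $Dg_i\,g_i=0$ for all $i$. Examples are the unicycle, Brockett's integrator, and all pairs $g_1=\partial_1$, $g_2=\sum_{j\ge2}h_j(x_1)\partial_j$. Like the Caputo equation itself, the condition depends on the coordinates.

\head{Theorem 3.1.} Assume (H1)--(H3) and (1). If a local minimizer $u^*$ of $(P_y)$ is not normal, then it has a multiplier with $\lambda_0=0$ such that
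\begin{equation}
p(t)\cdot\mu\le0\qquad\text{for all }t\in(0,T)\text{ and }\mu\in\cC(x^*(t)).\tag{6}
\end{equation}

\head{Theorem 3.2.} Assume (H1)--(H3) and (1), and let $u^*$ be a local minimizer of $(P_y)$.
\begin{itemize}
\item[(a)] If $u^*$ is not normal, $t\in(0,T)$, and $G$ is balanced at $x^*(t)$, then the vector $p(t)$ of Theorem~3.1 is orthogonal to every iterated Lie bracket of $g_1,\dots,g_m$ at $x^*(t)$.
\item[(b)] If $G$ is balanced and satisfies the rank condition at one point of the trajectory $x^*$, for instance at $x_0$, then $u^*$ is normal.
\end{itemize}

\head{Theorem 3.3.} Assume (H1)--(H3), (1), and one of the following conditions:
\begin{itemize}
\item[(a)] the orbit of $x_0$ is not contained in an affine hyperplane;
\item[(b)] $f=0$ and $\psi$ is the identity of $\R^n$.
\end{itemize}
Then the set of $y\in\R^d$ for which $(P_y)$ has a non-normal local minimizer has Hausdorff dimension at most $d-1/2$. In particular, it is Lebesgue null.

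\medskip

For smooth fields, condition (a) follows from the rank condition at $x_0$, by the Chow--Rashevskii theorem. It is much weaker, and it can hold with a single control.

\head{Proof of Theorem 3.1}

\medskip

We begin with ordinary variations. Let
\[
A(t)=D_xf(t,x^*(t))+\sum_iu_i^*(t)Dg_i(x^*(t)),
\]
and let $\Phi$ be given by Theorem~2.2. For bounded $v$, Taylor's formula and Theorem~2.1 show that the trajectory of $u^*+\delta v$ is $x^*+\delta\xi_v+O(\delta^2)$ uniformly in $t$, where $\xi_v(t)=\int_0^t\Phi(t,\tau)G(x^*(\tau))v(\tau)\,d\tau$. Hence there are linear maps $E'$ and $J'$ such that
\begin{equation}
\begin{aligned}
E(u^*+\delta v)&=E(u^*)+\delta E'v+O(\delta^2),\\
J(u^*+\delta v)&=J(u^*)+\delta J'v+o(\delta).
\end{aligned}\tag{7}
\end{equation}
By (3), the unique solution of (4) is
\[
p(t)=\Phi(T,t)^\top p_T-\lambda_0\int_t^T\Phi(\theta,t)^\top\varpi(\theta)\nabla_xL(\theta,x^*(\theta),u^*(\theta))\,d\theta .
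\]
Fubini's theorem gives $\lambda\cdot E'v-\lambda_0J'v=\int_0^T\nabla_uH\cdot v\,dt$. Since $H$ is concave in $u$, the maximum condition is equivalent to $\nabla_uH=0$. Therefore $u^*$ is normal if and only if $J'=\lambda\cdot E'$ for some $\lambda$. If it is not normal, linear algebra provides a bounded $v$ with
\begin{equation}
E'v=0,\qquad J'v=-1.\tag{8}
\end{equation}

Next we introduce the needles. For a profile $w$ and $s>0$, put
\[
w^{[s]}(t)=\eps^{-\alpha}w(t/\eps),\qquad\eps=s^{1/(1-\alpha)}.
\]
A change of variables and the bound $I^\alpha|w|\le C\min\{1,k\}$ give
\begin{equation}
\begin{gathered}
\|w^{[s]}\|_{L^1}=s\|w\|_{L^1},\qquad\|w^{[s]}\|_{L^q}^q=s^\gamma\|w\|_{L^q}^q,\\
I^\alpha|w^{[s]}|(t)\le C\min\{1,sk(t)\}.
\end{gathered}\tag{9}
\end{equation}
By (1) and (2), we have $1/2<\gamma\le1$.

\head{Lemma 3.1.} For every profile $w$ supported in $[0,\ell]$ there is a constant $C_w$ with the following property. Let $z$ be the excursion from $a$ with profile $w$. Let $W=w^{[s]}(\cdot-\tau)$, and let a continuous function $x$ satisfy
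\[
\Big|x(t)-a-\int_\tau^tk(t-\theta)G(x(\theta))W(\theta)\,d\theta\Big|\le\eta\qquad\text{on }[\tau,\tau+\eps\ell].
\]
Then $|x(t)-z((t-\tau)/\eps)|\le C_w\eta$ on this interval, and
\[
\Big|\int G(x)W\,dt-s\mu(a,w)\Big|\le C_ws\eta .
\]

\head{Proof of Lemma 3.1.} The function $\tilde x(t)=x(\tau+\eps t)$ satisfies the inequality $|\tilde x-a-I^\alpha[G(\tilde x)w]|\le\eta$ on $[0,\ell]$. Since $G$ is Lipschitz, Theorem~2.1 gives the first estimate. The second follows from $\int G(x)W\,dt=s\int G(\tilde x)w\,dt$.\eop

In particular, $\mu(\cdot,w)$ is Lipschitz continuous. Moreover,
\begin{equation}
\cC(a)\text{ is a closed convex cone containing }\pm g_1(a),\dots,\pm g_m(a).\tag{10}
\end{equation}
Indeed, $\mu(a,w^{[s]})=s\mu(a,w)$. Lemma~3.1 with $\eta=O(\tau^{\alpha-1})$ shows that $\mu(a,w+\tilde w(\cdot-\tau))\to\mu(a,w)+\mu(a,\tilde w)$ as $\tau\to\infty$. Finally, the profile that equals $\sigma$ times the $i$th unit vector on $[0,1]$ has impulse $\sigma g_i(a)+O(\sigma^2)$.

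For $\tau\in(0,T)$ and a profile $w$, define
\[
b(\tau,w)=D\psi(x^*(T))\,\Phi(T,\tau)\,\mu(x^*(\tau),w)\in\R^d .
\]
This vector depends continuously on $\tau$. Let $\cK$ be the convex cone generated by all the $b(\tau,w)$.

\head{Lemma 3.2.} Fix a bounded $v$, times $0<\tau_1<\dots<\tau_N<T$, and profiles $w_1,\dots,w_N$. For $\delta\in\R$ and $s\in(0,\infty)^N$, put
\[
\bar u=u^*+\delta v,\qquad W_j=w_j^{[s_j]}(\cdot-\tau_j),\qquad W=\sum_jW_j,\qquad u_{\delta,s}=\bar u+W .
\]
Then $E(u_{\delta,s})$ is continuous in $s$ and, as $(\delta,s)\to0$,
\begin{equation}
\begin{aligned}
E(u_{\delta,s})&=E(\bar u)+\sum_js_jb(\tau_j,w_j)+o(|s|),\\
J(u_{\delta,s})&\le J(\bar u)+C|s|^\gamma .
\end{aligned}\tag{11}
\end{equation}

\head{Proof of Lemma 3.2.} On $(0,\infty)^N$, the map $s\mapsto W$ is locally bounded in $L^\infty$ and continuous in every $L^r$ with $r<\infty$. Continuity of $E(u_{\delta,s})$ follows from Theorems~2.1 and 2.3(a).

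Let $\bar x$ and $x$ be the trajectories of $\bar u$ and $u_{\delta,s}$, and put $\xi=x-\bar x$. Let $\Delta_j$ be the interval that Lemma~3.1 associates with $W_j$. For small $s$, these intervals stay away from each other and from $T$. We have
\[
\xi=I^\alpha[\tilde A\xi+G(x)W],
\]
where $\tilde A(t)$ is the average of $D_x(f+G\bar u(t))$ over the segment from $\bar x(t)$ to $x(t)$. By (H1), $\tilde A$ is uniformly bounded. Theorem~2.1 therefore gives
\begin{equation}
|\xi|\le CI^\alpha\big[(1+|\xi|)|W|\big].\tag{12}
\end{equation}
Suppose that $\xi$ is bounded on $\Delta_1,\dots,\Delta_{j-1}$, uniformly in $(\delta,s)$. By (9) and (12), on $\Delta_j$ we have $|\xi|\le C+CI^\alpha[|W_j||\xi|]$. After the rescaling used in Lemma~3.1, Theorem~2.1 bounds $\xi$ on $\Delta_j$ as well. By induction, $\xi$ is uniformly bounded on all the $\Delta_j$. Now (9) and (12) yield
\begin{equation}
|\xi(t)|\le C\sum_j\min\{1,s_jk(t-\tau_j)\},\qquad 0\le t\le T.\tag{13}
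\end{equation}
Thus $\xi\to0$ pointwise and boundedly. It follows that $\tilde A\to A$ almost everywhere, and that $I^\alpha|\xi|\to0$ uniformly by Theorem~2.3(a).

On $\Delta_j$, the function $x-x^*(\tau_j)-I^\alpha[G(x)W_j]$ equals
\[
\bar x-x^*(\tau_j)+I^\alpha[\tilde A\xi]+\sum_{i<j}I^\alpha[G(x)W_i],
\]
which tends to zero uniformly. By Lemma~3.1,
\[
\int G(x)W_j\,dt=s_j\mu(x^*(\tau_j),w_j)+o(s_j).
\]
Theorem~2.2 gives
\[
\xi(T)=\int_0^T\Phi(T,t)G(x)W\,dt+\int_0^T\Phi(T,t)(\tilde A-A)\xi\,dt .
\]
Since $\Phi(T,\cdot)$ is continuous and $\int|G(x)W_j|\,dt\le Cs_j$, the first integral is $\sum_js_j\Phi(T,\tau_j)\mu(x^*(\tau_j),w_j)+o(|s|)$. By (13), the second is bounded by
\[
C\sum_js_j\int_0^T\varpi(t)k(t-\tau_j)|\tilde A(t)-A(t)|\,dt,
\]
which is $o(|s|)$ by dominated convergence. Applying $\psi$ gives the first line of (11).

Outside the intervals $\Delta_j$, the running cost changes by at most $C|\xi|$. By (13), this part of the integral and the terminal cost change by $O(|s|)$. On $\Delta_j$, the weight $\varpi$ is bounded and the running cost increases by at most $C(1+|W_j|^q)$. The length of $\Delta_j$ is $O(s_j)$, so (9) gives the second line of (11).\eop

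\head{Lemma 3.3.} Suppose that $u^*$ is not normal, and let $e$ be an interior point of $\cK$. There are $\kappa,c>0$ such that, for all small $r>0$, every point $y'$ with $|y'-E(u^*)-re|\le\kappa r$ is attained by a control $u$ with
\[
J(u)\le J(u^*)-c\sqrt r .
\]
Moreover, $\|u-u^*\|_{L^q}\to0$ as $r\to0$, uniformly in $y'$.

\head{Proof of Lemma 3.3.} Take a simplex in $\cK$ with $e$ in its interior. Its vertices are nonnegative combinations of finitely many vectors $b_j=b(\tau_j,w_j)$, which must span $\R^d$. The simplex contains $e-\eta\sum_jb_j$ for small $\eta>0$, so $e=\sum_j\sigma_jb_j$ with all $\sigma_j>0$. Both the spanning property and the existence of a positive representation survive small perturbations of the $b_j$. We may therefore assume that the times $\tau_j$ are distinct.

Let $B^+$ be a right inverse of the matrix with columns $b_j$. Choose $\kappa>0$ so that $\sigma+B^+\zeta$ has positive entries whenever $|\zeta|\le2\kappa$. Take $v$ as in (8), and put
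\[
s=r(\sigma+B^+\zeta),\qquad\delta=2c\sqrt r .
\]
By (7), (8) and (11),
\[
E(u_{\delta,s})=E(u^*)+r\big(e+\zeta+R_r(\zeta)\big),
\]
where $R_r$ is continuous and $|R_r|\le Cc^2+o(1)$ uniformly as $r\to0$. Fix $c$ so small that $|R_r|\le\kappa$ for small $r$. For $|\zeta_0|\le\kappa$, the map $\zeta\mapsto\zeta_0-R_r(\zeta)$ sends the closed ball of radius $2\kappa$ into itself. By Brouwer's theorem it has a fixed point, at which $E(u_{\delta,s})=E(u^*)+re+r\zeta_0$. Since $\gamma>1/2$, for small $r$ we have
\[
J(u_{\delta,s})-J(u^*)\le-2c\sqrt r+o(\sqrt r)+Cr^\gamma\le-c\sqrt r .
\]
The last assertion follows from (9).\eop

Now let $u^*$ be a non-normal local minimizer. The origin is not an interior point of $\cK$, for otherwise Lemma~3.3 with $e=0$ and $y'=y$ would contradict minimality. Hence there is $\lambda\ne0$ with $\lambda\cdot b\le0$ for all $b\in\cK$. With $\lambda_0=0$, the solution of (4) is $p(t)=\Phi(T,t)^\top D\psi(x^*(T))^\top\lambda$, and it satisfies (6). By (10), $p(t)\cdot g_i(x^*(t))=0$ for all $i$, so the maximum condition holds. Theorem~3.1 is proved.\eop

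\head{Proof of Theorem 3.2}

\medskip

Let $\mathcal O$ be an open set on which $G$ is smooth and satisfies (5). Call a smooth vector field $Y$ on $\mathcal O$ \emph{two-sided} if $\pm Y(a)\in\cC(a)$ for all $a\in\mathcal O$. By (10), the two-sided fields form a vector space that contains the $g_i$. We will show that it contains all their iterated brackets. The idea is that a train of needles can imitate a control acting along any two-sided field.

For continuous scalar functions on $[0,1]$, put $Q(v,\tilde v)=\int_0^1v\,I^\alpha\tilde v\,dt$. By Plancherel's theorem,
\[
Q(v,v)=\frac{\cos(\pi\alpha/2)}{2\pi}\int_\R|\omega|^{-\alpha}|\hat v(\omega)|^2\,d\omega>0\qquad\text{for }v\ne0 .
\]

\head{Lemma 3.4.} Let $Y_1,Y_2$ be two-sided, and let $v_1,v_2\in C[0,1]$ have integral zero. Then, for every $a\in\mathcal O$,
\begin{equation}
\sum_{i,j=1}^2Q(v_i,v_j)\,DY_i(a)Y_j(a)\in\cC(a).\tag{14}
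\end{equation}

\head{Proof of Lemma 3.4.} Let $B\subset\mathcal O$ be a closed ball centered at $a$. Put $F(t,x)=\delta\sum_iv_i(t)Y_i(x)$, so that $F(t,x)\in\cC(x)$. For small $\delta>0$, the equation $\zeta=a+I^\alpha F(\cdot,\zeta)$ has a solution on $[0,1]$ with values in the interior of $B$, and
\[
\zeta=a+\delta\sum_j(I^\alpha v_j)Y_j(a)+O(\delta^2).
\]
Hence $\int_0^1F(t,\zeta)\,dt$ equals $\delta^2$ times the vector in (14), up to $O(\delta^3)$. It suffices to prove, for fixed small $\delta$, that this integral belongs to $\cC(a)$.

Fix a small $\eta>0$. By compactness and the continuity of $\mu(\cdot,w)$, there is a finite set $\mathcal W$ of profiles such that each $(t,x)\in[0,1]\times B$ admits a $w\in\mathcal W$ with
\begin{equation}
|\mu(x,w)-F(t,x)|<\eta .\tag{15}
\end{equation}
There is also a constant $M$ such that $\int|G(x)W|\,dt\le Ms$ whenever Lemma~3.1 applies with a profile in $\mathcal W$, a base point in $B$, and an error at most one. In the rest of this proof, the constants $C$ do not depend on $\eta$ or $\mathcal W$.

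Let $h=1/N$ be small, depending on $\eta$ and $\mathcal W$, and put $t_j=jh$. We construct a profile $\sum_{j=0}^{N-1}W_j$, with $W_j=w_j^{[h]}(\cdot-t_j)$ and $w_j\in\mathcal W$, together with its excursion $z$ from $a$. Since $h^{1/(1-\alpha)}=o(h)$, the function $W_j$ is supported in $[t_j,t_j+h/2]$. The point $z_j=z(t_j)$ depends only on $w_0,\dots,w_{j-1}$. Provided that $z_j\in B$, we choose $w_j$ to satisfy (15) at $(t_j,z_j)$. Put $\mu_j=\int G(z)W_j\,dt$. We prove by induction that
\begin{equation}
z_j\in B,\qquad\int|G(z)W_j|\,dt\le Mh,\qquad|\mu_j-hF(t_j,z_j)|\le2\eta h .\tag{16}
\end{equation}

Assume (16) for all indices $i<j$. For $t\in[t_j,t_j+h/2]$ and $\theta\in[t_i,t_i+h/2]$, we have $|k(t-\theta)-k(t_j-t_i)|\le Ch^{\alpha-1}(j-i)^{\alpha-2}$. Since $\sum_l l^{\alpha-2}$ converges, for these $t$ we obtain
\begin{equation}
\Big|\sum_{i<j}I^\alpha[G(z)W_i](t)-\sum_{i<j}k(t_j-t_i)\mu_i\Big|\le CMh^\alpha .\tag{17}
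\end{equation}
Take $t=t_j$ and use $h\sum_{l=1}^Nk(lh)\le\int_0^1k$. For small $h$, this gives
\[
\Big|z_j-a-h\sum_{i<j}k(t_j-t_i)F(t_i,z_i)\Big|\le C\eta .
\]
The values $\zeta(t_j)$ satisfy the same inequality, because $F(\cdot,\zeta)$ is uniformly continuous. Let $\Lambda$ be a Lipschitz constant of $F(t,\cdot)$ on $B$, and put $d_j=|z_j-\zeta(t_j)|$. Then
\[
d_j\le C\eta+\Lambda h\sum_{i<j}k(t_j-t_i)d_i .
\]
For $\beta=(2\Lambda)^{1/\alpha}$ we have $\Lambda h\sum_{l\ge1}k(lh)\exp(-\beta lh)\le\Lambda\beta^{-\alpha}=1/2$. Hence, inductively, $d_j\le2C\eta\exp(\beta t_j)$. In particular, $z_j\in B$ if $\eta$ is small. By (17), Lemma~3.1 applies to $W_j$ with base point $z_j$ and error $2CMh^\alpha$. For small $h$, this proves the other two assertions in (16).

The impulse of the profile so constructed is $\sum_j\mu_j$. By (16) and the bound on $d_j$, it is within $C\eta$ of $\int_0^1F(t,\zeta)\,dt$. Letting $\eta\to0$ proves the lemma.\eop

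Taking $Y_1=g_i$ and $v_2=0$ in (14), we get $Dg_i(a)g_i(a)\in\cC(a)$ for each $i$. By (5) and (10), the negative of the sum of these vectors also lies in $\cC(a)$. Hence each field $Dg_i\,g_i$ is two-sided.

Now let $v_i=\chi_i'$, where $\chi_1,\chi_2\in C_c^\infty(0,1)$ are nonnegative and nonzero, and the support of $\chi_2$ lies strictly to the left of that of $\chi_1$. Then $Q(v_2,v_1)=0$, whereas
\[
Q(v_1,v_2)=-\iint\chi_1(t)\chi_2(\theta)k''(t-\theta)\,d\theta\,dt\ne0 .
\]
Applying (14) to $\rho v_1$ and $\pm v_2/\rho$, we find that $\cC(a)$ contains the value at $a$ of
\[
\rho^2Q(v_1,v_1)\,DY_1Y_1\pm Q(v_1,v_2)\,DY_1Y_2+\rho^{-2}Q(v_2,v_2)\,DY_2Y_2 .
\]
If $Y_1=g_i$, the first term is two-sided and may be subtracted. Letting $\rho\to\infty$ shows that $Dg_i\,Y_2$ is two-sided. If $Y_2=g_i$, we subtract the last term and let $\rho\to0$, which shows that $DY_1\,g_i$ is two-sided. Thus $[g_i,Y]$ is two-sided whenever $Y$ is. By the Jacobi identity,
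\begin{equation}
\text{every iterated Lie bracket of }g_1,\dots,g_m\text{ is two-sided on }\mathcal O .\tag{18}
\end{equation}

Together with (6), this proves (a). The assumptions in (b) are open conditions, so they hold at $x^*(t)$ for all $t$ in a subinterval of $(0,T)$. If $u^*$ were not normal, $p$ would vanish on this subinterval. Lemma~2.1 and (H3) would then give $\lambda=0$, a contradiction.\eop

\head{Remark 3.1.} The rank condition alone does not imply $\cC(a)=\R^n$. Take $g_1=(1,0,cx_1-x_2)$ and $g_2=(0,1,cx_2+x_1)$ with $c\ge\tan(\pi\alpha/2)$. By Plancherel's theorem, the third component of every impulse at the origin is nonnegative. Theorem~3.3 applies to such systems as well.

\head{Proof of Theorem 3.3}

\medskip

We first show that the cone $\cK$ has interior points.

\head{Lemma 3.5.} If a vector $\chi\ne0$ is orthogonal to $\cC(a)$, then all excursions from $a$, and the orbit of $a$, lie in the hyperplane $a+\chi^\perp$.

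\head{Proof of Lemma 3.5.} Truncating a profile at time $t$ gives $\int_0^t\chi\cdot G(z)w\,d\theta=0$ for all $t$. Hence $\chi\cdot G(z)w=0$ almost everywhere, and $\chi\cdot(z-a)=0$.

Let $\mathcal R$ be the closure of the set of points visited by excursions from $a$. It remains to show that $\mathcal R$ contains the orbit. Suppose that $a'=z(\tau)$. Truncate the profile at $\tau$, append $\tilde w^{[s]}(\cdot-\tau)$, and let $s\to0$. By Lemma~3.1, the excursion from $a'$ with profile $\tilde w$ lies in $\mathcal R$. By continuity, this holds for every $a'\in\mathcal R$. Taking constant profiles on $[0,1]$, we see that for small real $\sigma$ the set $\mathcal R$ contains a point $a'+\sigma g_i(a')+O(\sigma^2)$, where the remainder is locally uniform in $a'$. Convergence of Euler's scheme shows that $\mathcal R$ is invariant under the flows of $\pm g_i$.\eop

In case (a), the lemma shows that $\cC(x_0)$ spans $\R^n$. In case (b), every trajectory is an excursion from $x_0$. Then either $\cC(x_0)$ spans $\R^n$, or all attainable targets lie in a hyperplane and there is nothing to prove.

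We may therefore choose profiles $w_1,\dots,w_n$ whose impulses at $x_0$ form a basis. For any control $u^*$, the vectors $\mu(x^*(\tau),w_j)$ form a basis for small $\tau$. If $\lambda$ is orthogonal to $\cK$, then $\Phi(T,\tau)^\top D\psi(x^*(T))^\top\lambda=0$ for small $\tau$. Lemma~2.1 and (H3) give $\lambda=0$. Thus the convex cone $\cK$ has nonempty interior.

Fix a countable dense subset of the unit sphere of $\R^d$. By Lemma~3.3, we can attach to each non-normal local minimizer $u$ a vector $e$ in this subset and positive integers $N,N'$ with the following properties:
\begin{itemize}
\item $|J(u)|\le N$, and $u$ is optimal among the controls with the same target at $L^q$ distance less than $2/N$;
\item if $0<r<1/N'$ and $|y'-E(u)-re|\le r/N$, then $y'$ is attained by a control $\tilde u$ with $\|\tilde u-u\|_{L^q}<1/N$ and $J(\tilde u)\le J(u)-\sqrt r/N$.
\end{itemize}
Since $L^q$ is separable, the non-normal local minimizers split into countably many classes $\mathcal S$ with the following properties: $(e,N,N')$ is constant on $\mathcal S$, the $L^q$ diameter of $\mathcal S$ is less than $1/N$, and the diameter of $E(\mathcal S)$ is less than $1/N'$.

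Let $u,u'\in\mathcal S$ satisfy $|E(u')-E(u)-re|\le r/N$ with $0<r<1/N'$. The control $\tilde u$ associated with $y'=E(u')$ is a competitor for $u'$. Therefore
\begin{equation}
J(u')\le J(u)-\sqrt r/N .\tag{19}
\end{equation}

Divide $\R^d$ into cubes of side $h$, arranged in columns parallel to $e$. Suppose that two points of $E(\mathcal S)$ lie in one column and that their coordinates along $e$ differ by $r\ge N\sqrt d\,h$. Then (19) applies, and the cost drops by at least $\sqrt h/N$. Since $|J|\le N$ on $\mathcal S$, an increasing chain of such points has at most $2N^2h^{-1/2}$ steps. Hence $E(\mathcal S)$ meets $O(h^{-1/2})$ cubes in each column, and $O(h^{-(d-1/2)})$ cubes in all. Its $(d-1/2)$-dimensional Hausdorff measure is therefore finite. Taking the union over the countably many classes proves the theorem.\eop

\head{Remark 3.2.} The proof of Lemma~3.3 with $v=0$ applies to any control, and reaches the same ball at an additional cost $O(r^\gamma)$. This exponent does not depend on the length of any Lie bracket. It follows also that, in case (a) of Theorem~3.3, every attainable target is a limit of interior points of the attainable set. In particular, the attainable set has positive measure.

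\section{Illustrative examples}

In this section, $\nu$ denotes the finite measure $\varpi(t)\,dt$ on $(0,T)$, and $\|\cdot\|_r$ is the norm of $L^r(\nu)$.

The first example shows that inequality (1) cannot be weakened in Theorem~3.2. For $q=1$ it holds for every $\alpha\in(0,1)$, so let $q>1$. Fix an integer $K\ge2q-1$ and a number $c>0$, and consider the problem
\begin{equation}
\begin{aligned}
\text{Minimize}\quad&\int\big(|u|^q-c\sin x_1\big)\,d\nu\\
\text{subject to}\quad&\CD x_1=u_1,\qquad\CD x_2=u_2,\\
&\CD x_3=\sin^2x_1+u_2\sin^Kx_1,\qquad x(0)=x(T)=0 .
\end{aligned}\tag{20}
\end{equation}

\head{Theorem 4.1.} Problem (20) satisfies (H1)--(H3), and its control fields are balanced and satisfy the rank condition at every point. If $(2q-1)\alpha\ge1$ and $c$ is small enough, then $u^*=0$ is its unique global minimizer, and $u^*$ is not normal.

\head{Proof.} The fields are $g_1=(1,0,0)$ and $g_2=(0,1,\sin^Kx_1)$, so $Dg_i\,g_i=0$. Bracketing $g_2$ with $g_1$ a total of $j\ge1$ times gives $(0,0,(\sin^K)^{(j)}(x_1))$. At each point one of these vectors is nonzero, because $\sin^K$ is analytic and nonconstant. Assumptions (H1)--(H3) are clear.

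Put $r=(2q-1)q/(q-1)$. Then $r>q$ and
\[
\frac1q-\frac1r=\frac1{2q-1}\le\alpha .
\]
For $\theta<t<T$, either $t-\theta\ge T-t$, in which case $k(t-\theta)\le2\varpi(\theta)$, or else $\varpi(t)\le2\varpi(\theta)$. Hence
\[
|x_1(t)|\le2\|u\|_1+2\varpi(t)^{-1/q}I^\alpha\big[\varpi^{1/q}|u|\big](t).
\]
The function $\varpi^{1-r/q}$ is bounded, so Theorem~2.3(a) gives $\|x_1\|_r\le C\|u\|_q$. The constraint $x_3(T)=0$ and H\"older's inequality now yield
\[
\int\sin^2x_1\,d\nu\le\int|x_1|^{2q-1}|u_2|\,d\nu\le\|x_1\|_r^{2q-1}\|u\|_q\le C\|u\|_q^{2q}.
\]
By the Cauchy--Schwarz inequality, $\int\sin x_1\,d\nu\le C_0\|u\|_q^q$, where $C_0$ does not depend on $u$ or $c$. If $cC_0<1$, every feasible control other than $u^*=0$ has positive cost, while $J(0)=0$.

At $u^*=0$, the first variations are
\[
E'v=\Big(\int v_1\,d\nu,\ \int v_2\,d\nu,\ 0\Big),\qquad
J'v=-\frac{c}{\Gamma(2\alpha)}\int_0^T(T-t)^{2\alpha-1}v_1(t)\,dt .
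\]
Since $(T-t)^{2\alpha-1}$ is not a multiple of $\varpi$, there is no $\lambda$ with $J'=\lambda\cdot E'$.\eop

If instead $(2q-1)\alpha<1$, Theorem~3.2 shows that the same control is not even a local minimizer, however small $c$ is.

\medskip

Our second example is a class of minimum energy problems. Write the state as $x=(X,Z)\in\R^m\times\R^{n-m}$. Let $S(X)$ be a smooth $(n-m)\times m$ matrix function that is bounded together with its first two derivatives. Consider
\begin{equation}
\begin{aligned}
\text{Minimize}\quad&J(u)=\tfrac12\|u\|_2^2\quad\text{over all }u\in L^2(\nu)\\
\text{subject to}\quad&\CD X=u,\qquad\CD Z=S(X)u,\\
&x(0)=x_0=(X_0,Z_0),\qquad x(T)=y .
\end{aligned}\tag{21}
\end{equation}
Here $G(X)u=(u,S(X)u)$, and the endpoint is
\[
E(u)=x_0+\int G(X)u\,d\nu,\qquad X=X_0+I^\alpha u .
\]
The fractional form of the performance index is essential here. It makes $E$ well defined for all controls of finite energy, whereas $u\mapsto I^\alpha u(T)$ is unbounded on the unweighted space $L^2(0,T)$ when $\alpha\le1/2$.

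\head{Theorem 4.2.} Let $\alpha<1/3$. Problem (21) has a minimizer for every attainable target. There is a set $\Sigma\subset\R^n$ of Hausdorff dimension at most $n-1/2$ such that, for $y\notin\Sigma$, every minimizing control is normal, continuous on $[0,T]$, and of class $C^\infty$ on $(0,T)$. If the rows of $S$ are divergence free and the rank condition holds everywhere, one may take $\Sigma=\emptyset$.

\head{Proof.} \emph{Existence.} Suppose that $u_j\to u$ weakly in $L^2(\nu)$, and hence in $L^2(0,T)$. Convolution with an integrable kernel is compact on $L^2(0,T)$, so along a subsequence $X_j\to X$ almost everywhere. Then $G(X_j)\to G(X)$ in $L^2(\nu)$, and $E(u_j)\to E(u)$. The direct method gives a minimizer.

\emph{Variations.} Let $u^*$ be a minimizer, not assumed to be bounded. For bounded $v$, Taylor's formula gives (7), with
\[
E'v=\int\big[G(X^*)v+(DG(X^*)I^\alpha v)u^*\big]\,d\nu,\qquad J'v=\int u^*\cdot v\,d\nu .
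\]
Call $\tau\in(0,T)$ \emph{good} if it is a Lebesgue point of $u^*$ and of $X^*$, and $\int k(t-\tau)|u^*(t)|\,d\nu(t)<\infty$. By Fubini's theorem, almost every $\tau$ is good. Let $\Pi$ be the projection onto the $X$ coordinates. For good $\tau$, define
\[
\Psi_\tau\mu=\varpi(\tau)\mu+\int k(t-\tau)\big(DG(X^*(t))\Pi\mu\big)u^*(t)\,d\nu(t).
\]
The last term depends only on $\Pi\mu$ and lies in the kernel of $\Pi$, so $\Psi_\tau$ is invertible. Impulses do not depend on the $Z$ coordinates of the base point, and we write them as $\mu(X,w)$. Note that $\Pi\mu(X,w)=\int w\,dt$.

We claim that Lemma~3.2 holds at good times, with $b(\tau,w)=\Psi_\tau\mu(X^*(\tau),w)$. Put $\bar X=X^*+\delta I^\alpha v$. Then
\begin{align*}
E(u_{\delta,s})-E(\bar u)={}&\sum_j\int G(\bar X+I^\alpha W)W_j\,d\nu\\
&+\int\big[G(\bar X+I^\alpha W)-G(\bar X)\big]\bar u\,d\nu ,
\end{align*}
and this expression is continuous in $s$. On $\Delta_j$, the function $\bar X+I^\alpha W$ differs from $X^*(\tau_j)+I^\alpha W_j$ by at most $|X^*(t)-X^*(\tau_j)|+C(|\delta|+|s|)$. Since $\tau_j$ is a Lebesgue point of $X^*$, the $j$th term of the sum is
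\[
s_j\varpi(\tau_j)\mu(X^*(\tau_j),w_j)+o(s_j).
\]
The functions $s_j^{-1}I^\alpha W_j(t)$ converge pointwise to $k(t-\tau_j)\int w_j$, and by (9) they are bounded by $Ck(t-\tau_j)$. By dominated convergence, the last integral supplies the remaining part of $\sum_js_jb(\tau_j,w_j)$, up to $o(|s|)$. Finally, $\int|\bar u||W_j|\,d\nu\le Cs_j$ because $\tau_j$ is a Lebesgue point of $u^*$. Together with (9), this gives the cost estimate in (11) and proves the claim.

There are uncountably many good times. Hence there is a good time $\tau$ such that every neighborhood of $(X^*(\tau),\Psi_\tau)$ contains the corresponding pairs of infinitely many good times. Let $\cK$ be the convex cone generated by the vectors $b(\tau,w)$ for this $\tau$. Its closure is $\Psi_\tau\cC(X^*(\tau))$. By the choice of $\tau$, finitely many generators can be perturbed slightly so that their times are good and distinct. The proof of Lemma~3.3 therefore applies to this cone whenever $J'$ is not of the form $\lambda\cdot E'$.

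Suppose first that some $\cC(a)$ is orthogonal to a vector $\chi\ne0$. The orbit of $a$ projects onto $\R^m$, so Lemma~3.5 gives $\chi^\top G\equiv0$. All attainable targets then lie in a hyperplane, which we take as $\Sigma$. Otherwise $\cK$ always has nonempty interior. The counting argument in the proof of Theorem~3.3, with the norm of $L^2(\nu)$, then shows that every minimizer satisfies
\begin{equation}
J'=\lambda\cdot E'\qquad\text{for some }\lambda\in\R^n,\tag{22}
\end{equation}
provided that its target lies outside a set $\Sigma$ of dimension at most $n-1/2$. If the rows of $S$ are divergence free, the sum in (5) vanishes. Under the rank condition, (18) then gives $\cK=\R^n$, and Lemma~3.3 with $e=0$ proves (22) for every minimizer.

\emph{Regularity.} Put $P(X)=G(X)^\top\lambda$. By Fubini's theorem, (22) reads
\begin{equation}
\varpi u^*=\varpi P(X^*)+I^\alpha_-\big[\varpi\,DP(X^*)^\top u^*\big].\tag{23}
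\end{equation}
The integrable function $\varpi|u^*|$ is thus bounded by $C\varpi+CI_-^\alpha[\varpi|u^*|]$. Theorem~2.1 gives $\varpi|u^*|\le C\varpi$. So $u^*$ is bounded, and it is normal in the sense of Section~3. The trajectory $X^*$ is now continuous. The last term in (23) is continuous on $[0,T)$ and is $O((T-t)^\alpha\varpi(t))$, so $u^*$ is continuous on $[0,T]$. If $u^*$ is locally of class $C^\beta$ in $(0,T)$, then Theorem~2.3(b) and (23) show that $X^*$ and $u^*$ are locally of class $C^{\beta+\alpha/2}$. Iterating this step proves smoothness.\eop

For instance, $S(X)=(\cos X_2,\,0)$ satisfies all the assumptions of the last assertion. For this system of Martinet type and $\alpha<1/3$, every minimizer is normal and smooth in $(0,T)$.

\section{Conclusion}

We have studied the degeneracy of the fractional maximum principle under endpoint equality constraints, for control-affine systems with unconstrained controls and convex running costs of growth at most $|u|^q$. When $(2q-1)\alpha<1$, short excursions of the state are cheap enough to repair second order errors at the endpoint. Bounded minimizers are then normal for almost every target if the orbit of the initial point is not contained in a hyperplane. They are normal for every target if the control fields are balanced and satisfy the rank condition at the initial point. Both assumptions can be checked without knowing the minimizer.

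Several questions remain open. Sharpness of (1) has been proved only for Theorem~3.2, and we do not know whether the conclusions of Theorems~3.3 and 4.2 persist at higher orders. Outside the class (21), we have not proved that bounded minimizers exist, and the linearization along an unbounded control would need new estimates. Finally, the question of \cite{APG} also concerns state and mixed constraints. These are not treated here, because with infinitely many constraints the step from non-normality to (8) is no longer a matter of linear algebra.

\end{document}
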